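# Distribution Shift Saturates: Sharp Limits on Learning Invariant Prediction by ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng and Teng (2026) argue that Empirical Risk Minimization (ERM) approaches the invariant predictor as the distribution shift among its training domains grows. We determine how far this effect can go in their regression model, when ERM is not restricted to linear functions and the domains are chosen as favorably as possible. Suppose that there are $E$ domains of equal size with pairwise KL divergence at most $\alpha$, and $d$ spurious features whose noise has bounded variance but is otherwise arbitrary. We prove that the smallest attainable squared distance between ERM and the invariant predictor, relative to its value without shift, has order
$$\max\left\{e^{-2\alpha/(d+2)},\;E^{-2/(d+1)}\right\},$$
with constants independent of $d$. The benefit of shift therefore saturates at $\alpha=\frac{d+2}{d+1}\log E$. For Gaussian domains and fixed $d$, the first term becomes $1/(1+\alpha)$. The main tool is a Cramér–Rao inequality for equally weighted mixtures, which replaces the known exponent $2/d$ by the optimal exponent $2/(d+1)$.

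## 1 Introduction

ERM on pooled data is often competitive with methods built for domain generalization (Gulrajani and Lopez-Paz 2021). Zheng and Teng (2026) attribute this to the training data. They measure the shift among $E$ domains by a bound $\alpha$ on the pairwise KL divergences. Their Corollary 1 asserts that the learned model approximates the invariant predictor when $\alpha$ is large enough, subject to
$$\alpha\le\log\frac{E-1}{2}.\tag{1}$$
The statement places no restriction on the hypothesis class and gives no rate. How good can the approximation be, and is (1) the right range for $\alpha$?

Existing lower bounds for domain generalization do not settle this, because they choose the domains adversarially (Wang, Wu, and Zhang 2024; Dwork, Hu, and Shao 2025). A limit on the benefit of shift must hold for every choice of domains, including the best one. We reduce the question to minimizing the Fisher information of a mixture. For that problem, Stam's inequality gives the lower bound $\max\{e^{-2\alpha/d},E^{-2/d}\}$, and the recent bounds of Barletta and Dytso (2026) for Gaussian mixtures also scale as $E^{-2/d}$. Neither term of Stam's bound has the correct exponent in our setting.

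Our contributions are as follows:

- **The number of domains imposes a limit that no shift removes.** The normalized error is at least $E^{-2/(d+1)}/2400$. The extra $1$ in the exponent comes from the boundary of the pooled distribution, which domains of equal size cannot smooth out.
- **The degree of shift imposes a second limit.** The normalized error is at least $e^{-2(\alpha+2)/(d+2)}$, however many domains there are.
- **Both limits are attained simultaneously.** An explicit family of domains matches them up to a factor independent of $d$, $\alpha$ and $E$. Gaussian mean shifts also attain the first limit, but need exponentially more KL divergence to do so.

In particular, the best error under condition (1) has order $E^{-2/(d+2)}$. Dropping the condition improves this to $E^{-2/(d+1)}$ and no further.

## 2 Analytical Findings

### 2.1 Preliminaries

**Domains**: Domain $i\in\{1,\dots,E\}$ has distribution $P^i$ and supplies a share $w_i>0$ of the data. The pooled distribution is $P=\sum_iw_iP^i$. Equal sizes means $w_i=1/E$. The shift is at most $\alpha$ if $KL(P^i;P^k)\le\alpha$ for all $i,k$.

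**ERM**: Like Zheng and Teng, we take the number of samples in each domain to be unlimited. Minimizing the pooled squared loss over all measurable functions then gives $\hat s(x)=\mathbb E_P[y\mid x]$. This is also the limit of every universally consistent regression method.

**Notation**: For a density $f$ on $\mathbb R^d$, the entropy is $h(f)=-\int f\log f$ and the Fisher information is $J(f)=4\int|\nabla\sqrt f|^2=\int|\nabla f|^2/f$. We write $\varphi$ for the standard Gaussian density and $|\Omega|$ for the volume of a set.

### 2.2 Deductive Analysis

Example 1 of Zheng and Teng has a causal feature $z_1$, a response $y=\gamma z_1+\varepsilon_1$, and a spurious feature $z_2=y+\varepsilon_2$. There, ERM becomes invariant as the variance of $\varepsilon_2$ grows. The same happens in a single domain, since $z_2$ becomes uninformative. To isolate the contribution of shift, we keep that variance bounded.

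**Example 1.** Let $z_1\sim\mathcal N(0,1)$ and $\varepsilon_1\sim\mathcal N(0,b)$. Take two domains of equal size with $\varepsilon_2\sim\mathcal N(\pm a,c)$, so that $\alpha=2a^2/c$. Put
$$r=\frac{z_2-\gamma z_1}{\sqrt{b+c}},\qquad m=\frac a{\sqrt{b+c}}.$$
We measure squared distance from $\gamma z_1$ in units of $b^2/(b+c)$, its value at $a=0$. Linear ERM has error $1/(1+m^2)$, which vanishes as the shift grows. Unrestricted ERM returns
$$\hat s(x)=\gamma z_1+\frac b{\sqrt{b+c}}\,\bigl(r-m\tanh(mr)\bigr).$$
The pooled density of $r$ is $\varphi(r)e^{-m^2/2}\cosh(mr)$, so the error of $\hat s$ is
$$1-m^2\,\mathbb E\,\mathrm{sech}^2(mr)\ \ge\ 1-m^2e^{-m^2/2}.$$
This is always at least $1-2/e$, and it returns to $1$ as the shift grows.

When the domains are well separated, a flexible model recognizes the domain from $x$ and uses that domain's shortcut. Useful shift must therefore spread the domains widely while keeping neighboring domains overlapping. The next section determines the cost of doing both.

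## 3 Theoretical Findings

All proofs are in the Appendix.

**Assumption 1 (Additive shortcut).** Fix $d\ge1$, constants $b,c>0$ and a matrix $\gamma$. In domain $i$,
$$y=\gamma z_1+\varepsilon_1\in\mathbb R^d,\qquad z_2=y+\varepsilon_2,\qquad x=(z_1,z_2),$$
where $z_1,\varepsilon_1,\varepsilon_2$ are independent and $\varepsilon_1\sim\mathcal N(0,bI_d)$. The law of $z_1$ has a finite second moment and may depend on $i$. The law $Q_i$ of $\varepsilon_2$ is arbitrary subject to $\operatorname{tr}\operatorname{Cov}(Q_i)\le dc$.

**Remarks**: (a) The function $\gamma z_1$ is an invariant predictor in the sense of Peters, Bühlmann, and Meinshausen (2016). (b) The assumption extends the example of Zheng and Teng by allowing $d$ coordinates and any shift in the mean or shape of the noise. This only gives shift more ways to help.

Write $\kappa=c/(b+c)$, and define the *invariance gap*
$$\rho=\frac{b+c}{d\,b^2}\;\mathbb E_P\,|\hat s(x)-\gamma z_1|^2 .$$
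A single domain with $Q_1=\mathcal N(0,cI_d)$ has $\rho=1$. Up to normalization, $\rho$ is also the excess risk of ERM on an unseen domain where the shortcut fails: $x$ has the pooled law, and $y$ is generated from $z_1$ with fresh noise.

**Proposition 1.** *Under Assumption 1, let $p_i$ be the density of $r=(z_2-\gamma z_1)/\sqrt{b+c}$ in domain $i$, and let $p=\sum_iw_ip_i$. Then*
$$\rho\ge J(p)/d,$$
*with equality if $z_1$ has the same law in all domains. Moreover, $\operatorname{tr}\operatorname{Cov}(p_i)\le d$ and $KL(p_i;p_k)\le KL(P^i;P^k)$.*

**Remarks**: (a) Shifting the causal feature never reduces the gap. (b) If all $Q_i$ have the same mean, the Cramér–Rao inequality gives $\rho\ge1$. A large $\alpha$ is therefore not sufficient on its own.

Our main result is the following lower bound.

**Theorem 1.** *Every family of domains satisfying Assumption 1 has*
$$\rho\ \ge\ \frac1{2400}\Bigl(\min_iw_i\Bigr)^{2/(d+1)}.\tag{2}$$
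*If its shift is at most $\alpha$, then also*
$$\rho\ \ge\ \exp\Bigl(-\frac{2(\alpha+2)}{d+2}\Bigr).\tag{3}$$

**Remarks**: (a) Both bounds are proved for $J(p)/d$. Thus an average of $E$ densities, each of total variance at most $d$, has Fisher information at least $dE^{-2/(d+1)}/2400$. Beyond the variance bound, the proof of (2) uses only that $p$ is positive, continuously differentiable and vanishes at infinity. (b) Informally, a pooled density spread over a region of width $R$ has Fisher information at least of order $R^{-2}$. Its boundary involves about $R^{d-1}$ domains, each contributing $1/E$. The two terms balance at $R^{d+1}=E$. The difficulty is to show that neither an irregular region nor the tails of interior domains can reduce the boundary term.

Let $\rho^*(\alpha,E)$ be the infimum of $\rho$ over all families of $E$ domains of equal size that satisfy Assumption 1 and have shift at most $\alpha$.

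**Theorem 2.** *For all $d\ge1$, $E\ge1$ and $\alpha\ge0$,*
$$\frac1{2400}\ \le\ \frac{\rho^*(\alpha,E)}{\max\{e^{-2\alpha/(d+2)},\,E^{-2/(d+1)}\}}\ \le\ \frac{3000}\kappa .$$

**Remarks**: (a) The domains in our construction have likelihood ratios at most $e^\alpha$. The theorem therefore also holds for every Rényi divergence of order at least one. (b) If the shares $w_i$ may be optimized as well, the same statement holds with $E^{-2/d}$ in place of $E^{-2/(d+1)}$. By (2), this gain requires some shares to be polynomially smaller than $1/E$.

The construction uses non-Gaussian noise. Let $\rho_G^*(\alpha,E)$ be the same infimum restricted to $Q_i=\mathcal N(\mu_i,C_i)$ with $0\prec C_i\preceq cI_d$.

**Theorem 3.** *With constants depending only on $d$ and $\kappa$,*
$$\rho^*_G(\alpha,E)\asymp\max\Bigl\{\frac1{1+\alpha},\;E^{-2/(d+1)}\Bigr\}.$$
*The upper bound is attained with $C_i=cI_d$ for all $i$.*

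**Remarks**: (a) Gaussian domains need $\alpha$ of order $E^{2/(d+1)}$ to reach saturation, compared with $\log E$ in Theorem 2. (b) As a by-product, the least Fisher information of an equally weighted mixture of $E$ translates of $\varphi$ has order exactly $E^{-2/(d+1)}$.

**Limitations of Theorems**: (a) They concern population ERM over all functions. A restricted class can do better, as Example 1 shows, and so can a method that uses domain labels. (b) They assume additive shortcuts and Gaussian label noise, so they do not cover discrete shortcuts such as the colors in CMNIST. (c) The constants are not optimized. For small $E$, the bound $E^{-2/d}$ is numerically stronger than (2).

The following is immediate from the three theorems.

**Corollary 1.** *Consider domains of equal size under Assumption 1.*

1. *At the largest shift allowed by (1), the best gap has order $E^{-2/(d+2)}$. For Gaussian domains it has order $1/\log E$.*
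2. *For every $\alpha\ge\frac{d+2}{d+1}\log E$, the best gap has order $E^{-2/(d+1)}$.*
3. *A gap of at most $\varepsilon\in(0,1)$ requires $\alpha\ge\frac{d+2}2\log\frac1\varepsilon-2$ and $E\ge(2400\,\varepsilon)^{-(d+1)/2}$. It is attainable once $\alpha\ge\frac{d+2}2\log\frac{3000}{\kappa\varepsilon}$ and $E\ge(\frac{3000}{\kappa\varepsilon})^{(d+1)/2}$.*

## 4 Related Works

**Learning Invariance**: Peters, Bühlmann, and Meinshausen (2016) introduced invariant causal prediction. The anti-causal regression model studied here goes back to Arjovsky et al. (2019). Rosenfeld, Ravikumar, and Risteski (2021) exhibit failures of invariant risk minimization with few domains or nonlinear features. Wang, Wu, and Zhang (2024) and Dwork, Hu, and Shao (2025) bound the number of randomly sampled domains needed in the worst case. Our bounds concern the best case. The parameters $(\alpha,E)$ and the proposal that shift drives ERM toward invariance are taken from Zheng and Teng (2026), but our proofs do not use their theorems.

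**Theoretical Bounds**: The link between Gaussian denoising and Fisher information is classical (Brown 1971), as is the use of the squared-sine density to minimize Fisher information on an interval (see Bickel 1981). Barletta and Dytso (2026) bound the Fisher information of Gaussian location mixtures through Rényi entropy and Sibson information. They allow arbitrary weights and obtain the scaling $E^{-2/d}$. For equal weights, (2) is stronger by a power of $E$ and does not need Gaussian components. In one dimension, Zhang (1994) studied equally weighted priors and their boundary effects for the related problem of maximizing mutual information.

Our proof of (2) uses the directional Hardy inequality of Davies (1984), together with the comparison between its weight and the volume of the complement used by Frank and Larson (2021). We combine these with a visibility function to control the mass that reaches the outer boundary. The Gaussian construction uses local moment matching (see Ma, Wu, and Yang 2025), with equal weights supplied by a theorem of Kane (2015).

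## 5 Conclusion

Distribution shift can bring unrestricted ERM close to the invariant predictor. In the additive model, the best possible gap is $\max\{e^{-2\alpha/(d+2)},E^{-2/(d+1)}\}$ up to constants. The logarithmic scale in the condition of Zheng and Teng is thus correct for general noise, and saturation occurs at $\frac{d+2}{d+1}\log E$. Even with ideal shifts, a small gap requires a number of domains exponential in the number of spurious features. The leading constants and the corresponding limits for classification remain open.

## A Appendix

### A.1 Lemmas

The first three lemmas are known results.

**Lemma 1 (Fisher information).** *Let $f$ be a density on $\mathbb R^d$ with finite second moment and $\sqrt f\in H^1$.*

1. *$J(f)\ge2\pi e\,d\exp(-2h(f)/d)$ (Stam's inequality).*
2. *$J(f)\ge d^2/\operatorname{tr}\operatorname{Cov}(f)$ (Cramér–Rao). If $\operatorname{tr}\operatorname{Cov}(f)\le d$, then $h(f)\le\frac d2\log(2\pi e)$.*
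3. *$J$ is convex, is additive over product densities, and does not increase under convolution with a probability measure. Multiplying a random vector by $a$ divides $J$ by $a^2$.*

Let $\sigma$ be the uniform probability measure on the unit sphere. Let $a_\theta(\Omega)$ be the $(d-1)$-dimensional volume of the projection of $\Omega$ onto $\theta^\perp$, with $a_\theta(\Omega)=1$ when $d=1$.

**Lemma 2 (Loomis and Whitney 1949).** *For a nonempty bounded open set $\Omega\subset\mathbb R^d$ and an orthonormal basis $\theta_1,\dots,\theta_d$, we have $\prod_ka_{\theta_k}(\Omega)\ge|\Omega|^{d-1}$. By the AM–GM inequality and averaging over bases,*
$$\int a_\theta(\Omega)\,d\sigma(\theta)\ge|\Omega|^{(d-1)/d}.$$

**Lemma 3 (Kane 2015, Theorem 4).** *Let $\nu$ be a Borel probability measure on a path-connected space. Let $V$ be a space of bounded continuous functions of $\nu$-mean zero, with finite dimension $D>0$, and let $K=\sup_{f\in V\setminus\{0\}}\sup f/|\inf f|$. For every integer $N>(D-1)(K+1)$, there are points $x_1,\dots,x_N$, not necessarily distinct, with $\sum_kf(x_k)=0$ for all $f\in V$.*

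For a bounded open set $\Omega$ and $x\in\Omega$, define
$$\ell(x,\theta)=\inf\{s>0:x+s\theta\notin\Omega\},\qquad H(x)=\int\ell(x,\theta)^{-2}\,d\sigma(\theta).$$
Call a direction $\theta$ *free* at $y\in\mathbb R^d$ if the ray $\{y+s\theta:s\ge0\}$ misses $\Omega$. The *visibility* $W(y)$ is the $\sigma$-measure of the directions that are free at $y$.

**Lemma 4 (Hardy weight and visibility).**

1. *(Davies 1984) If $v$ is Lipschitz and vanishes outside $\Omega$, then $\int_\Omega v^2H\le\frac4d\int|\nabla v|^2$.*
2. *For all $x\in\Omega$ and $y\in\mathbb R^d$, we have $W(y)\le2^{d+2}|x-y|^2H(x)$.*

### A.2 Proofs

**Proof of Lemma 4.** A line parallel to $\theta$ meets $\Omega$ in a union of bounded open intervals, and $v$ vanishes at their endpoints. Hardy's inequality on each interval gives $\int_\Omega v^2\ell(\cdot,\theta)^{-2}\le4\int(\partial_\theta v)^2$. Averaging over $\theta$ proves the first part.

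For the second part, let $s=|x-y|$. We may assume $s>0$, since $W=0$ on $\Omega$. The free rays at $y$ fill a fraction $W(y)$ of the ball $B(y,s)$, which lies in $B(x,2s)$. Hence at least a fraction $2^{-d}W(y)$ of $B(x,2s)$ is outside $\Omega$. Seen from $x$, every such point lies in a direction with $\ell(x,\theta)\le2s$. Therefore
$$2^{-d}W(y)\le\sigma\{\theta:\ell(x,\theta)\le2s\}\le4s^2H(x).\qquad\blacksquare$$

**Proof of Proposition 1.** The variables $x$ and $(z_1,r)$ determine each other, so $\hat s(x)-\gamma z_1=\mathbb E[\varepsilon_1\mid z_1,r]$. Under $P$, the Gaussian vector $\varepsilon_1$ is independent of $\varepsilon_2$. Differentiating their convolution gives Tweedie's formula,
$$\mathbb E[\varepsilon_1\mid r]=-\frac b{\sqrt{b+c}}\,\nabla\log p(r).$$
Jensen's inequality now gives $\mathbb E|\hat s(x)-\gamma z_1|^2\ge b^2J(p)/(b+c)$. If $z_1$ has a common law, it is independent of $(\varepsilon_1,r)$ under $P$, and equality holds. The variance bound follows from Assumption 1, and the KL bound is the data-processing inequality. $\blacksquare$

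**Proof of Theorem 1, inequality (2).** Put $j=J(p)/d$ and $w=\min_iw_i$, and let $m_i$ be the mean of $p_i$. As a Gaussian convolution, $p$ is positive and smooth, vanishes at infinity, and has finite Fisher information. Define
$$t=\frac w{16}(8\pi e)^{-d/2},\qquad\Omega=\{p>t\},\qquad v=(\sqrt p-\sqrt t)_+ .$$
The set $\Omega$ is bounded and open. The function $v$ is Lipschitz, and $\int|\nabla v|^2\le dj/4$.

*Step 1: every domain has half of its mass well inside $\Omega$.* Let
$$A_i=\{x:|x-m_i|\le2\sqrt d,\ p(x)\ge4t\}\subset\Omega .$$
By Markov's inequality, $p_i$ has mass at most $1/4$ outside $B(m_i,2\sqrt d)$. This ball has volume at most $(8\pi e)^{d/2}$. Where $p<4t$ we have $p_i<4t/w$, so that part of the ball has $p_i$-mass at most $1/4$. Thus $\int_{A_i}p_i\ge1/2$.

Since $v^2\ge p/4$ on $\{p\ge4t\}$, every $F\ge0$ satisfies
$$\sum_iw_i\int_{A_i}p_iF\ \le\ 4\int_\Omega v^2F.\tag{4}$$

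*Step 2: $\Omega$ is large.* Taking $F=1$ in (4) gives $\int v^2\ge1/8$. The density $f=v^2/\int v^2$ therefore has $J(f)\le8dj$, and it has $h(f)\le\log|\Omega|$. By Stam's inequality,
$$|\Omega|^{2/d}\ge\frac{\pi e}{4j}.\tag{5}$$

*Step 3: little mass is visible from infinity.* For $x\in A_i$ we have $\int|x-y|^2p_i(y)\,dy\le4d+d$. Lemma 4(2) gives
$$\int p_iW\le20\,d\,2^dH(x)\qquad\text{for every }x\in A_i.$$
Integrate this over $A_i$ against $p_i$, use $\int_{A_i}p_i\ge1/2$, and sum with weights $w_i$. By (4) and Lemma 4(1),
$$\int pW\le40\,d\,2^d\sum_iw_i\int_{A_i}p_iH\le160\,d\,2^d\int_\Omega v^2H\le160\,d\,2^dj.\tag{6}$$

*Step 4: the density must fall to zero along free rays.* Fix $\theta$ and a line parallel to $\theta$ that meets $\Omega$. Consider the ray in direction $\theta$ that starts where the line leaves $\Omega$ for the last time. Along this ray $p$ starts at $t$ and tends to $0$, and $\theta$ is free at each of its points. Integrating over all such lines,
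$$t\,a_\theta(\Omega)\le\int|\partial_\theta p(y)|\,\mathbf 1\{\theta\text{ is free at }y\}\,dy .$$
Now average over $\theta$. Apply Lemma 2 on the left, and the Cauchy–Schwarz inequality in $(y,\theta)$ on the right. Since $\iint(\partial_\theta p)^2/p\;dy\,d\sigma=j$, we obtain from (6)
$$t^2|\Omega|^{2(d-1)/d}\le j\int pW\le160\,d\,2^dj^2 .$$
Substituting (5) and the value of $t$,
$$w^2\le160\pi e\,d\,(64j)^{d+1}\le(37\cdot64\,j)^{d+1},$$
where we used $160\pi e<37^2$ and $d\le37^{d-1}$. Since $37\cdot64<2400$ and $\rho\ge j$, inequality (2) follows. $\blacksquare$

**Proof of Theorem 1, inequality (3).** Translate so that $m_1=0$. We first show that
$$\int p(x)\log\frac{|x|^2}d\,dx\ \ge\ \log\frac1j-2.\tag{7}$$

Suppose $d\ge2$. Integrate by parts against the vector field $x/\sqrt{|x|^2+\eta}$ and let $\eta\downarrow0$. This gives
$$(d-1)\int\frac{p(x)}{|x|}\,dx\le\int|\nabla p|\le\sqrt{dj}.$$
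Jensen's inequality and $d-1\ge d/e$ then yield (7).

Suppose $d=1$. Then $\sup p\le\frac12\int|p'|\le\sqrt j/2$. Under $p$, the variable $\sqrt j\,|x|$ therefore stochastically dominates a uniform variable on $[0,1]$, whose expected logarithm is $-1$. This again yields (7).

Next, the function $g(x)=p_1(x)|x|^2/d$ has integral at most one, so $-\int p\log g\ge h(p)$. All entropies here are finite, because the densities are bounded and have finite variance. Hence
$$\begin{aligned}\alpha\ \ge\ \sum_iw_iKL(p_i;p_1)&=-\sum_iw_ih(p_i)-\int p\log g+\int p\log\frac{|x|^2}d\\&\ge-\frac d2\log(2\pi e)+h(p)+\log\frac1j-2\\&\ge\frac{d+2}2\log\frac1j-2 .\end{aligned}$$
The last step is Stam's inequality. Since $\rho\ge j$, this proves (3). $\blacksquare$

**Proof of Theorem 2.** The lower bound follows from Theorem 1, because $e^{-4/(d+2)}>1/4$.

For the upper bound, put $M=\min\{e^{\alpha/(d+2)},E^{1/(d+1)}\}$ and give $z_1$ the same law in all domains. If $M<6$, identical Gaussian domains have $\rho=1\le36/M^2$. Otherwise let $N=\lfloor M/3\rfloor$, so that $N\ge2$ and $N\ge2M/9$.

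*Construction.* Let $U$ be the uniform density on $S=[0,N]^d$, and define on $S$
$$\Pi(x)=\prod_{k=1}^d\frac2N\sin^2\frac{\pi x_k}N,\qquad\nu=\Bigl(1-\frac1N\Bigr)\Pi+\frac1NU .$$
Divide $S$ into $N^d$ unit cells. Each has $\nu$-mass at least $N^{-d-1}\ge1/E$. On any interval, the square of a nonnegative concave function is at most three times its average. The conditional density of $\nu$ on any cell is therefore at most $3^d$.

Order the cells so that consecutive cells share a face. Lay their masses end to end on $[0,1]$, and cut $[0,1]$ into $E$ equal intervals. Each interval overlaps at most two cells, and these are consecutive. Let $\nu_i$ be the mixture of the conditional densities on the cells overlapped by interval $i$, with weights proportional to the overlaps. Then $\frac1E\sum_i\nu_i=\nu$.

In domain $i$, set
$$\varepsilon_2=\sqrt{c/3}\;(V_i+\xi),\qquad V_i\sim(1-N^{-2})\,\nu_i+N^{-2}U .$$
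Here $\xi$ is independent of $V_i$, and has independent coordinates with density $\tau(u)=(1-|u|)_+$.

*Variance.* Some point of $S$ is within distance $1$, in each coordinate, of the whole support of $\nu_i$. About this point, each coordinate of $V_i$ has second moment at most $1+N^{-2}N^2=2$. Each coordinate of $\xi$ has variance $1/6$. Thus $\operatorname{tr}\operatorname{Cov}(Q_i)\le dc$.

*Shift.* The density of each $V_i$ lies between $N^{-d-2}$ and $3^d$ on $S$, and vanishes elsewhere. All likelihood ratios are thus at most $(3N)^{d+2}\le e^\alpha$. Each $P^i$ is obtained from the law of $V_i$ by the same Markov kernel, so the $P^i$ satisfy the same bound.

*Gap.* Direct computation gives $J(\Pi)=4\pi^2d/N^2$. Let $G$ be the distribution function of $\tau$. Then $\tau^2/G=2$ on $(-1,0]$, and $\tau^2/G\le2(1-u)^2$ on $[0,1]$. Since $N\ge2$,
$$J(U*\tau^{\otimes d})=\frac{2d}N\int_{-1}^1\frac{\tau^2}G\le\frac{16d}{3N}.$$
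The pooled law of the $V_i$ is a mixture of $\Pi$ and $U$, in which $U$ has weight at most $N^{-1}+N^{-2}\le3/(2N)$. By Lemma 1(3), the pooled law of $V_i+\xi$ has Fisher information at most $(4\pi^2+8)d/N^2\le48d/N^2$. Rescaling, adding $\varepsilon_1$ and applying Proposition 1, we get
$$\rho\le\frac{144}{\kappa N^2}\le\frac{3000}{\kappa M^2}.$$

*Optimized shares (Remark (b)).* Take $M=\min\{e^{\alpha/(d+2)},E^{1/d}\}$ instead. Use one domain per cell, with share equal to the cell's $\nu$-mass, and split domains into identical copies until there are $E$. The estimates above are unchanged. For the lower bound, (3) still holds. Also $h(p)\le\log E+\frac d2\log(2\pi e)$, so Stam's inequality gives $\rho\ge E^{-2/d}$. $\blacksquare$

**Proof of Theorem 3.** *Lower bound.* Since $KL(Q_i;Q_k)\ge|\mu_i-\mu_k|^2/(2c)$, we have
$$\operatorname{tr}\operatorname{Cov}(p)\le d+\frac1{2(b+c)E^2}\sum_{i,k}|\mu_i-\mu_k|^2\le d+\kappa\alpha .$$
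The Cramér–Rao inequality gives $\rho\ge1/(1+\kappa\alpha/d)$. Combine this with (2).

*Upper bound.* Let
$$R=\min\Bigl\{\sqrt{\kappa\alpha/(2d)},\ \tfrac12E^{1/(d+1)}\Bigr\},\qquad S=[-R,R]^d .$$
We choose points $m_1,\dots,m_E\in S$ and take $Q_i=\mathcal N(\sqrt{b+c}\,m_i,cI_d)$, with a common law for $z_1$. The shift is then at most $2dR^2/\kappa\le\alpha$. Writing $q=\sum_i\varphi(\cdot-m_i)=Ep$, it suffices to achieve
$$\int|\nabla q|^2/q\lesssim E/R^2,\tag{8}$$
where implied constants depend only on $d$. If $R$ is bounded by a constant, $m_i=0$ works. We may therefore assume that $R$, and hence $E$, is large.

*Step 1: a target density of points.* Put
$$s(x)=(R-\|x\|_\infty)_+,\qquad g=(1+s)^{1/4}+A(1+s),\qquad n=g^2 .$$
Choose $A\ge0$ so that $\int_Sn=E$. This is possible because the integral at $A=0$ is at most $(2R)^{d+1}\le E$. It follows that $A^2R^{d+2}\lesssim E$.

The function $g$ is concave on $S$, is at least $1+A$, and equals $1+A$ outside $S$. Both $\log g$ and $\log(1+s)$ are $1$-Lipschitz on $\mathbb R^d$. For $F\ge0$, we also have
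$$\int_SF(s(x))\,dx\lesssim R^{d-1}\int_0^RF(u)\,du.\tag{9}$$

*Step 2: a partition into small boxes.* Let $B\subset S$ be a box, and let $x_0$ maximize $g$ on $B$. By concavity, $g\ge g(x_0)/2$ on $(x_0+B)/2$. Hence
$$\max_Bn\le2^{d+2}\,|B|^{-1}\int_Bn.\tag{10}$$
Let $N_0=N_0(d)\le E$ be a positive integer, fixed in Step 3. Start from $S$. Whenever a box has $n$-mass $N\ge2N_0$, cut it perpendicular to its longest side into boxes of masses $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$.

Each part has at least a third of the mass. By (10), it has at least a fraction $\beta=2^{-d-2}/3$ of the volume. By induction, the ratio of longest to shortest side never exceeds $1/\beta$.

The final boxes have integer masses in $[N_0,2N_0)$. Since $n\ge1$, their volumes and diameters are $O(1)$. As $\log n$ is Lipschitz, each final box satisfies
$$(\operatorname{diam}B)^d\lesssim|B|\lesssim1/n(y)\qquad\text{for all }y\in B.\tag{11}$$

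*Step 3: moment matching with equal weights.* There is $\eta=\eta(d)>0$ with the following property: if $f$ is a polynomial of degree less than $2d$ with $\max_B|f|=1$, then $\{|f|<\eta\}$ occupies at most a fraction $2^{-d-3}$ of $B$. To see this, rescale $B$ to the unit cube. These polynomials then form a compact set, and each has a zero set of measure zero.

Let $\nu_B$ be the probability measure on $B$ proportional to $n$. By (10), such an $f$ has $\int|f|\,d\nu_B\ge\eta/2$. If $f$ also has mean zero, then $|\inf f|\ge\eta/4$. Lemma 3 thus applies with $K\le4/\eta$, and both $D$ and this bound depend only on $d$. Fix $N_0>(D-1)(4/\eta+1)$.

In each final box $B$, place $\int_Bn$ points whose sum rule integrates every polynomial of degree less than $2d$ exactly against $n\mathbf 1_B$. This gives $E$ points in total.

*Step 4: the integral inside $S$.* Let $x\in S$. The boxes that meet $B(x,1)$ have total mass $\gtrsim n(x)$, and their points lie within distance $O(1)$ of $x$. Thus $q(x)\gtrsim n(x)$.

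Let $q_0=(n\mathbf 1_S)*\varphi$. On each box, expand $y\mapsto\nabla\varphi(x-y)$ to degree $2d-1$. The polynomial terms cancel in $\nabla q-\nabla q_0$. By (11), the remainder is $\lesssim n(y)^{-2}e^{-|x-y|^2/4}$ for any $y$ in the box. Summing over the boxes,
$$|\nabla q-\nabla q_0|(x)\lesssim\int_S\frac{e^{-|x-y|^2/4}}{n(y)}\,dy\lesssim\frac1{n(x)}\le g(x)(1+s(x))^{-3/4}.$$
Moreover,
$$\nabla q_0=(\nabla n)*\varphi-(1+A)^2\,\mathbf 1_{S^c}*\nabla\varphi .$$
Here $|\nabla n|\le2g\,[(1+s)^{-3/4}+A]$. Convolution with $\varphi$ preserves this bound up to a constant, by the Lipschitz properties in Step 1. The second term is $O((1+A)^2e^{-s(x)})$. Since $g\ge1+A$, we conclude that
$$|\nabla q|\lesssim g\,[(1+s)^{-3/4}+A]\quad\text{on }S.$$
By (9),
$$\int_S\frac{|\nabla q|^2}q\lesssim\int_S\bigl[(1+s)^{-3/2}+A^2\bigr]\lesssim R^{d-1}+A^2R^d .$$

*Step 5: the integral outside $S$.* The Cauchy–Schwarz inequality gives $|\nabla q|^2/q\le\sum_i|x-m_i|^2\varphi(x-m_i)$. The point $m_i$ is at distance $s(m_i)$ from $S^c$, and the boxes have bounded diameter. Using (9) again,
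$$\int_{S^c}\frac{|\nabla q|^2}q\lesssim\sum_ie^{-s(m_i)}\lesssim\int_Sn\,e^{-s}\lesssim(1+A)^2R^{d-1}.$$
Finally, $R^{d-1}\le E/R^2$ and $A^2R^d\lesssim E/R^2$. Steps 4 and 5 therefore give (8). $\blacksquare$
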